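# Cache-Aided Matrix Multiplication Retrieval over Large Fields: The Optimal Load Within a Constant Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coded caching turns the users' memories into a traffic reduction that grows with the number of users. Wan, Sun, Ji, Tuninetti and Caire asked how much of this gain survives when each user requests the product of two library matrices. Their order optimality result requires "fat" matrices, uncoded placement and a large library. This paper determines the optimal worst-case load within a factor of 40 for every number of users, library size, cache size and matrix shape, with no constraint on the placement. The result holds in the limit of large matrices and large fields in which the problem was posed.

For "tall" matrices and caches holding a fraction $\mu$ of the library, the load is at most $4/\mu$. The known schemes need a load of order $1/\mu^2$ when the matrices are very tall and the users and files are many. The main ingredient is a residue placement, which partitions the field multiplication rather than the rows or columns. It uses field symbols whose length is exponential in the number of users. It also gives the order of the optimal load for polynomial demands of any fixed degree over large fields. Finally, over any fixed finite field, fast matrix multiplication is shown to give $K$ users a polynomial caching gain for tall matrices when $\mu\ge K^{-\tau}$, $\tau<3/4$ and $K$ is large.

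## I. Introduction

Storage at the edge of a network is cheap compared with peak-hour bandwidth. Maddah-Ali and Niesen (MAN) [2] showed how to exchange one for the other. If each of $K$ users on a shared link stores a fraction $\mu$ of a library, then any $K$ file requests can be served by broadcasting at most $(1-\mu)/\mu$ files, however large $K$ is. The optimal load of this single file retrieval problem is known within a factor of about 2 [3].

Users often want a function of the data rather than the data itself. For element-wise linear combinations of files, the MAN gain is fully preserved [4]. More general linear demands were studied in [5], [6].

Wan, Sun, Ji, Tuninetti and Caire [1] introduced a basic nonlinear version of the problem. The library consists of $N$ matrices $\mathbf W_i$ of dimension $s\times r$, each cache has the size of $M=\mu N$ matrices, and each user requests a product $\mathbf W_i^{\rm T}\mathbf W_j$. They proposed schemes that partition the matrices by rows or by columns. For fat matrices ($r\ge s$) and $N\ge2K$, they proved that row partition is optimal within a factor of 2 under uncoded placement. They left the other cases open, and asked in particular for better schemes and a non-trivial converse for tall matrices ($r<s$).

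The tall case is the one in which computation matters most, since the product can be far smaller than its factors. Both partitions lose there:

- With row partition, a user downloads many partial products, each of which can be as large as the full product.
- With column partition, a user can compute an entry only if it holds both relevant columns. A cache fraction $\mu$ then acts like $\mu^2$.

This paper shows that **over large fields, retrieving matrix products costs the same as retrieving files, up to a constant factor, once the library is measured by the information contained in its products.**

### A. Main Contributions

- We characterize the optimal load of [1], which is defined in the large-matrix, large-field limit, within a factor of 40. This holds for all parameters and for arbitrary placement and delivery. We also find the exact cache size at which the load vanishes.
- We propose the residue scheme, which for $r\le s$ achieves twice the MAN load at half the memory. For very tall matrices, a large library and $\mu=K^{-1/2}$, it reduces the best known load from order $K$ to order $\sqrt K$. It needs $\log q$ exponential in $K$, where $q$ is the field size.
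- We characterize the load for polynomial demands of degree $d$, as $q\to\infty$, within a factor that depends only on $d$.
- Over a fixed field, such as $\mathbb F_2$, we achieve load $K^{1-\delta}$ for $r\le s$, $\mu\ge K^{-\tau}$, $\tau<3/4$ and large $K$. We do not determine the order of the optimal load over a fixed field.

### B. Paper Organization

Section II collects two tools, and Section III recalls the model. Section IV states and discusses the results. Section V presents the schemes, and Section VI concludes. The converse and the remaining proofs are in the Appendices.

### C. Notation Convention

Sets are calligraphic, and matrices and data vectors are bold. We write $[n]=\{1,\dots,n\}$, $(x)^+=\max(x,0)$ and $1/0=\infty$. The field $\mathbb F_q$ has $q=p^e$ elements with $p$ prime, and $\xi$ is a fixed generator of its multiplicative group. Lengths and entropies are in $q$-ary symbols.

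## II. Preliminary Results on Symmetric Matrices and Multicast Delivery

The first tool is symmetric elimination with pivots of size one and two, as in Bunch and Parlett [7].

**Lemma 1.** Let $\mathbf G\in\mathbb F_q^{n\times n}$ be symmetric, of rank at most $\rho\le n$. Then $\mathbf G=\mathbf L^{\rm T}\mathbf D\mathbf L$, where

- $\mathbf D\in\mathbb F_q^{\rho\times\rho}$ is block diagonal, with blocks among $(0)$, $(1)$, $(\xi)$ and $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$;
- $\mathbf L\in\mathbb F_q^{\rho\times n}$, and for some permutation $\pi$ of $[n]$ we have $L_{t,\pi(u)}=0$ whenever $u<t$.

*Proof.* Suppose $\mathbf G\neq\mathbf 0$. If some $G_{cc}\ne0$, let $\mathcal I=\{c\}$. Otherwise let $\mathcal I=\{c,c'\}$ with $G_{cc'}\ne0$. In both cases $\mathbf G_{\mathcal I,\mathcal I}$ is invertible.

The matrix $\mathbf L'=\mathbf G_{\mathcal I,\mathcal I}^{-1}\mathbf G_{\mathcal I,[n]}$ equals the identity on the columns in $\mathcal I$. The remainder $\mathbf G-\mathbf L'^{\rm T}\mathbf G_{\mathcal I,\mathcal I}\mathbf L'$ is symmetric and vanishes on the rows and columns in $\mathcal I$. By the Schur complement formula, its rank is smaller by $|\mathcal I|$.

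Repeat on the remainder until it is zero, and stack the matrices $\mathbf L'$. Pad with zero rows and zero blocks, and let $\pi$ list the pivot indices first, in order. This gives the required zero pattern.

Finally, rescale the rows to normalize the blocks. Every nonzero scalar has the form $y^2$ or $\xi y^2$, and a pivot of size two is normalized by multiplying its first row by $G_{cc'}$. ∎

We call $(\pi,\mathbf D)$ the *header*. It takes at most $n!\,4^\rho$ values. The entries of $\mathbf L$ that are not forced to vanish are called *free*. Their number is $E+\rho/2$, where

$$E:=\rho n-\rho^2/2. \tag{1}$$

The second tool is the MAN delivery [2], [8]. A *profile* is a probability distribution $w$ on the subsets of $[K]$ such that $w_{\mathcal T}$ depends only on $|\mathcal T|$. Its *density* is $\nu=\sum_{\mathcal T\ni k}w_{\mathcal T}$, which does not depend on $k$. Let

$$\Lambda(w):=\sum_{\mathcal T\subseteq[K]}w_{\mathcal T}\,\frac{K-|\mathcal T|}{|\mathcal T|+1}.$$

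**Lemma 2.** For $k\in[K]$ and $\mathcal T\subseteq[K]$, let $Y_{k,\mathcal T}$ be a packet of length at most $w_{\mathcal T}\lambda+\epsilon$ that the server and all users in $\mathcal T$ can compute. Then a broadcast of length at most $\Lambda(w)\lambda+2^K\epsilon$ lets each user $k$ recover $Y_{k,\mathcal T}$ for all $\mathcal T$.

*Proof.* Write the packets as zero-padded strings over a common finite abelian group. For each nonempty $\mathcal S\subseteq[K]$, broadcast $\sum_{k\in\mathcal S}Y_{k,\mathcal S\setminus\{k\}}$. A user in $\mathcal S$ knows all terms but its own. The length follows from $\binom K{t+1}=\binom Kt\frac{K-t}{t+1}$. ∎

Let $R_{\rm MAN}(\nu)$ be the piecewise linear function through the points $\big(\frac tK,\frac{K-t}{t+1}\big)$, $t=0,\dots,K$. By convexity, it is the minimum of $\Lambda(w)$ over profiles of density $\nu$. The *product profile* $w^\nu_{\mathcal T}=\nu^{|\mathcal T|}(1-\nu)^{K-|\mathcal T|}$ has density $\nu$. The binomial theorem then gives

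$$R_{\rm MAN}(\nu)\le\Lambda(w^\nu)=\sum_{i=1}^K(1-\nu)^i\le(1-\nu)\min\{K,1/\nu\}. \tag{2}$$

## III. System Model

We use the $(K,N,a)$ model of [1]. A server holds independent uniform matrices $\mathbf W_1,\dots,\mathbf W_N\in\mathbb F_q^{s\times r}$, where $a=r/s$ is fixed. It reaches $K$ users through a noiseless shared link. The load is measured in units of the size of one product,

$$B=\begin{cases}r^2,&a\le1,\\ 2rs-s^2,&a\ge1.\end{cases}$$

*a) Placement Phase:* Before the demands are known, user $k$ stores $Z_k$. This is an arbitrary function of the library with $\lfloor Msr\rfloor$ symbols.

*b) Delivery Phase:* User $k$ requests $\mathbf W_{i_k}^{\rm T}\mathbf W_{j_k}$, and all demands are made public. The server broadcasts $X$, a function of the library and the demands with $\lfloor RB\rfloor$ symbols.

*c) Correctness:* For every realization of the library and all demands, each user $k$ must recover its product from $(Z_k,X)$ and the demands.

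*d) Objective:* Let $R^\star_{q,s}$ be the least feasible $R$. As in [1], the optimal load is

$$R^\star:=\liminf_{\min(q,s)\to\infty}R^\star_{q,s}. \tag{3}$$

*e) Effective Library:* All possible demands are blocks of the Gram matrix $\mathbf G=\mathbf W^{\rm T}\mathbf W$, where $\mathbf W=[\mathbf W_1,\dots,\mathbf W_N]$. From now on, $n=Nr$, $\rho=\min(s,n)$, and $E$ is given by (1). Define $M_0:=E/(sr)$ and $N_0:=E/B$, that is,

$$M_0=\begin{cases}\dfrac{N^2a}{2},&a\le\frac1N,\\[2mm] N-\dfrac1{2a},&a\ge\frac1N,\end{cases}\qquad 
N_0=\begin{cases}\dfrac{M_0}{a},&a\le1,\\[2mm] \dfrac{aM_0}{2a-1},&a\ge1.\end{cases}$$

The *effective cache fraction* is $\theta:=M/M_0$. It is at least $\mu=M/N$.

## IV. Main Results and Discussions

We state the results in Section IV-A and explain the main idea in Section IV-B. Numerical values and a comparison with earlier techniques follow in Sections IV-C and IV-D.

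### A. Main Results

The following theorem is proved in Section V-C (upper bound) and Appendix A (lower bound).

**Theorem 1 (Order-optimal load).** For all $K$, $N$, $a$ and $M\in[0,N]$, the large-matrix, large-field load (3) satisfies

$$\frac{\Phi}{8}\le R^\star\le5\,\Phi,\qquad\text{where }\ \Phi:=(1-\theta)^+\min\Big\{K,\;N_0,\;\frac1\theta\Big\}. \tag{4}$$

In particular, $R^\star=0$ if and only if $M\ge M_0$. The lower bound also holds over every fixed field as $s\to\infty$.

The expression $\Phi$ has the form of the optimal order for single file retrieval [2], with $N_0$ files and cache fraction $\theta$. The key to achieving it is the next result, proved in Section V-A.

**Theorem 2 (Residue scheme).** For $a\le1$ and $0<\theta\le1$,

$$R^\star\le2R_{\rm MAN}(\theta/2)\le\frac4\theta-2. \tag{5}$$

The load $2R_{\rm MAN}(\theta/2)$ is asymptotically achievable along any sequence with $s\to\infty$ and $q=p^e$, $e\to\infty$.

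The residue scheme uses only the fact that the demands have low degree. Consider a library $\mathbf x\in\mathbb F_q^F$ and caches that take at most $q^{\mu F}$ values. Each of the $K$ users requests the values at $\mathbf x$ of any $J$ polynomials over $\mathbb F_q$ of total degree at most $d$. As in the linear problem of [5], the demands are made public after the placement, at no cost. Let $\Delta^\star_q$ be the base-$q$ logarithm of the size of the smallest broadcast alphabet that serves all demands without error.

**Theorem 3 (Polynomial demands).** Fix $K$, $F$, $J$, $d\ge2$ and $\mu\in[0,1]$. Let $\Psi=\min\{KJ,\;J/\mu,\;(1-\mu)F\}$. As $q\to\infty$ through all prime powers,

$$\frac\Psi4\le\liminf\Delta^\star_q\le\limsup\Delta^\star_q\le(d+1)^3\,\Psi. \tag{6}$$

Along primes, or along fields with $e\to\infty$, the factor $(d+1)^3$ improves to $(d+1)^2$.

Since (3) is a limit inferior, one sequence of fields suffices for the upper bound in Theorem 1. The following corollary shows that the order of the load does not depend on the choice of large field.

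**Corollary 1.** With $q$ ranging over all prime powers, $\limsup_{s\to\infty}\limsup_{q\to\infty}R^\star_{q,s}\le29\,\Phi$.

Theorem 3 and Corollary 1 are proved in Appendix B.

We now turn to a fixed field. Call $\alpha\in(0,1]$ *admissible* for $\mathbb F_q$ if, for every $\epsilon>0$, the product of an $h\times\lceil h^\alpha\rceil$ matrix and an $\lceil h^\alpha\rceil\times h$ matrix has tensor rank $O(h^{2+\epsilon})$ over $\mathbb F_q$. By [9, Theorem 1.2], which builds on [10], [11], the value $\alpha=1/2$ is admissible for every field. The next theorem is proved in Section V-D.

**Theorem 4 (Fast-multiplication scheme).** Fix a field $\mathbb F_q$, an admissible $\alpha$, and $0<\tau<(1+\alpha)/2$. In particular, any $\tau\in(0,3/4)$ is allowed. There exist $\delta>0$ and $K_0$ such that, for all $K\ge K_0$, all $N$, all $a\le1$ and all $M\ge NK^{-\tau}$,

$$\limsup_{s\to\infty}R^\star_{q,s}\le K^{1-\delta}.$$

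The older value $\alpha=0.321$ from [12] already gives every $\tau<0.66$. If the exponent of matrix multiplication is 2, every $\tau<1$ is allowed. By the lower bound in Theorem 1, the statement fails for $\tau\ge1$.

**Remark 1 (Field size).** The residue scheme has an overhead of order $4^K/e$, so our proof of (5) needs $\log q$ exponential in $K$. This is the usual subpacketization of MAN, except that it takes place inside each symbol. All other ingredients of Theorem 1 work over every field. □

### B. High-level Strategy for Theorem 2

The MAN scheme needs many small pieces of each demand, each computable from a comparably small piece of the library. Row and column partitions do not provide such pieces, but the arithmetic of a large field does.

**Example 1.** Let $K=40$, $\mu=1/10$, $a\le1$ and $q=787^{390}$. Write each element of $\mathbb F_q$ as a polynomial in $\xi$ over $\mathbb F_{787}$ of degree below 390. This turns $\mathbf W_i$ into a polynomial matrix $\widetilde{\mathbf W}_i(z)$. User $k$ wants $\mathbf Y_k(\xi)$, where

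$$\mathbf Y_k(z)=\widetilde{\mathbf W}_{i_k}(z)^{\rm T}\,\widetilde{\mathbf W}_{j_k}(z).$$

The degree of $\mathbf Y_k$ is below $780=\binom{40}2$. Assign a distinct point $z_{\mathcal T}\in\mathbb F_{787}$ to each pair $\mathcal T$ of users.

*Placement phase:* User $k$ stores $\widetilde{\mathbf W}_i(z_{\mathcal T})$ for all $i$ and for the 39 pairs $\mathcal T\ni k$. This occupies a fraction $39/390=1/10$ of the library size. Both users in $\mathcal T$ can now compute $\mathbf Y_l(z_{\mathcal T})$ for every user $l$, whatever that user requests.

*Delivery phase:* For each triple $\mathcal S$ of users, the server broadcasts $\sum_{k\in\mathcal S}\mathbf Y_k(z_{\mathcal S\setminus\{k\}})$. Each user obtains 780 evaluations of its polynomial, interpolates, and substitutes $\xi$.

The load is $\binom{40}3/390=76/3$, however tall the matrices are. The only loss relative to MAN is that multiplication doubles the degree. This costs a factor of 2 in memory and a factor of 2 in load. □

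### C. Numerical Evaluations

Fix $K$ and $0<\mu<1/2$. Let $N\to\infty$ and then $a\to0$, so that $\theta\to\mu$. In this *tall regime*, the loads in [1, Theorems 1–4] behave as follows.

- The structure-agnostic load tends to $K$.
- The uncoded baseline has load $K(1-\mu^2)$, and the load of the multi-request baseline diverges.
- The row-partition load with $\ell$ groups is at least $\lceil K/\ell\rceil\binom{\ell}{\lfloor\ell\mu\rfloor+1}\ge K$.
- The column-partition load is $\mathbb E\big[\frac{K-I}{I+1}\big]$. Here $I$ is the number of users that hold two independently chosen columns, so $\mathbb E[I]=K\mu^2$.

By Jensen's inequality, all of these loads are at least

$$\frac{K(1-\mu^2)}{1+K\mu^2}. \tag{7}$$

The cut-set bound of [1, Theorem 5] is vacuous in this regime. Our converse (13) becomes $\max_{b\in[K]}b(1-b\mu)$.

| $K$ | $\mu$ | Schemes of [1], lower bound (7) | Residue scheme | Converse |
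|---|---|---|---|---|
| 40 | $10^{-1}$ | 28.3 | 25.3 | 2.5 |
| $10^2$ | $10^{-1}$ | 49.5 | 31.7 | 2.5 |
| $10^4$ | $10^{-2}$ | 4999.5 | 390.2 | 25 |
| $10^6$ | $10^{-3}$ | 499999.5 | 3990.0 | 250 |

Thus the best of the schemes of [1] is suboptimal by an unbounded factor. Moreover, for $\mu=K^{-\tau}$ with $\tau>1/2$, (7) equals $(1-o(1))K$. Theorem 4 therefore shows that the factor is unbounded over every fixed field as well.

### D. Comparison to Existing Techniques

Reducing an extension-field multiplication to subfield multiplications by evaluation and interpolation is classical [13]. So is lifting to the integers and applying the Chinese remainder theorem; see, e.g., [14]. Our contribution is to use these decompositions as cache placements.

Polynomial codes [15], MatDot codes [16] and Lagrange coded computing [17] interpolate across matrix blocks or across a batch of instances. Here each user requests a single product, and the interpolation runs across the digits of each symbol. Yao and Jafar [6] also exploit subfields of a large field in a broadcast problem. They use interference alignment, for generic linear demands and side information.

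Theorem 4 combines rectangular matrix multiplication with the Croot–Lev–Pach lemma [18], used in the way Dvir and Edelman [19] used it for matrix rigidity. Computation is free in our model, so fast multiplication serves here only to save communication.

## V. Novel Achievable Schemes

In Sections V-A to V-C, the server factors $\mathbf G$ by Lemma 1 and splits $\mathbf L=[\mathbf L_1,\dots,\mathbf L_N]$ into blocks of $r$ columns. Then

$$\mathbf W_i^{\rm T}\mathbf W_j=\mathbf L_i^{\rm T}\mathbf D\mathbf L_j. \tag{8}$$

Every broadcast begins with the header, whose length is $O(s\log s)=o(B)$.

We allow caches of size $\theta E+o(s^2)$. This is harmless, because the loads below are continuous in $\theta\in[0,1]$, so each scheme can be run with $\theta'<\theta$ tending to $\theta$. For $\theta=0$, the schemes cache nothing.

### A. Residue Scheme: Proof of Theorem 2

Since $1,\xi,\dots,\xi^{e-1}$ is a basis of $\mathbb F_q$ over $\mathbb F_p$, each $x\in\mathbb F_q$ has a unique *lift* $\tilde x\in\mathbb F_p[z]$ with $\deg\tilde x<e$ and $\tilde x(\xi)=x$. Matrices are lifted entry by entry. For $e\ge2$, the entries of $\widetilde{\mathbf D}$ lie in $\{0,1,z\}$.

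Let $w$ be a profile of density $\nu=\theta/2$ with $\Lambda(w)=R_{\rm MAN}(\nu)$. Choose one monic irreducible polynomial over $\mathbb F_p$ of each degree $1,\dots,2^K$, and index these polynomials by the subsets $\mathcal T\subseteq[K]$. Let $m_{\mathcal T}$ be the smallest nonnegative power of the $\mathcal T$-th polynomial whose degree is at least $2ew_{\mathcal T}$. The moduli $m_{\mathcal T}$ are pairwise coprime, and

$$\deg m_{\mathcal T}\le2ew_{\mathcal T}+2^K,\qquad\sum_{\mathcal T}\deg m_{\mathcal T}\ge2e. \tag{9}$$

*Placement phase:* For each free entry $x$ of $\mathbf L$ and each $\mathcal T\ni k$, user $k$ stores $\tilde x\bmod m_{\mathcal T}$. An element of $\mathbb F_p$ has length $1/e$. By (9), the cache size is at most

$$\Big(E+\frac\rho2\Big)\Big(2\nu+\frac{4^K}e\Big)=\theta E+o(s^2)$$

as $s,e\to\infty$.

*Delivery phase:* Define

$$\mathbf Y_k=\widetilde{\mathbf L}_{i_k}^{\rm T}\,\widetilde{\mathbf D}\,\widetilde{\mathbf L}_{j_k}\in\mathbb F_p[z]^{r\times r},\qquad Y_{k,\mathcal T}=\mathbf Y_k\bmod m_{\mathcal T}.$$

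Reduction modulo $m_{\mathcal T}$ is a ring homomorphism. Hence every user in $\mathcal T$ can compute $Y_{k,\mathcal T}$, for every $k$, from its cache and the header. By (9), this packet has length at most $r^2(2w_{\mathcal T}+2^K/e)$. Lemma 2 therefore gives each user $k$ all residues of $\mathbf Y_k$, with a broadcast of length at most

$$r^2\big(2\Lambda(w)+4^K/e\big).$$

The entries of $\mathbf Y_k$ have degree at most $2(e-1)+1<2e$. By (9) and the Chinese remainder theorem, the residues determine $\mathbf Y_k$. By (8), $\mathbf Y_k(\xi)$ is the requested product.

Since $B=r^2$, the load is at most $2R_{\rm MAN}(\theta/2)+o(1)$. The second inequality in (5) follows from (2). ∎

### B. Baseline Schemes on the Triangular Factor

We need three further bounds, valid over every field for $\theta\in[0,1]$. The last two adapt the multi-request and column-partition schemes of [1]. Applying them to $\mathbf L$ instead of $\mathbf W$ replaces $\mu$ by $\theta$, which is essential when $M$ is close to $M_0$.

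First, all users can store the same $\lfloor\theta E\rfloor$ free entries of $\mathbf L$, and the server can broadcast the others. Hence

$$R^\star\le(1-\theta)N_0. \tag{10}$$

The other two bounds share one placement.

*Placement phase:* Give each column of $\mathbf L$ a label $\mathcal T\subseteq[K]$. The users in $\mathcal T$ store the free entries of that column.

To choose the labels, fix $\pi$ and draw them independently from $w^\theta$. The number of columns of $\mathbf L_i$ with label $\mathcal T$ has mean $w^\theta_{\mathcal T}r$ and variance at most $r$. Each cache size has mean $\theta(E+\rho/2)$ and variance at most $n\rho^2=O(s^3)$. By Chebyshev's inequality, for large $s$ some labeling has all $N2^K$ counts within $s^{2/3}$ of their means, and all $K$ cache sizes within $s^{5/3}$ of their means. Fix such a labeling in advance for each $\pi$.

*Delivery phase for $a\ge1$:* Let $Y_{k,\mathcal T}$ consist of the columns of $\mathbf L_{i_k}$ and $\mathbf L_{j_k}$ with label $\mathcal T$. Its length is at most $2w^\theta_{\mathcal T}rs+o(s^2)$. By (8), these packets determine the demand of user $k$. Since $B\ge rs$, Lemma 2 and (2) give

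$$R^\star\le2(1-\theta)\min\{K,1/\theta\}. \tag{11}$$

*Delivery phase for $a\le1$:* Each entry of (8) depends on $\mathbf D$ and on two columns of $\mathbf L$. Let $Y_{k,\mathcal T}$ consist of the entries requested by user $k$ whose two column labels have intersection exactly $\mathcal T$. The intersection of two independent sets with law $w^\theta$ has law $w^{\theta^2}$. So the packet has length $w^{\theta^2}_{\mathcal T}r^2+o(s^2)$, and the users in $\mathcal T$ can compute it. Lemma 2 and (2) give

$$R^\star\le(1-\theta^2)\min\{K,1/\theta^2\}. \tag{12}$$

### C. Proof of the Upper Bound in Theorem 1

For $\theta\ge1$, (10) at $\theta=1$ gives $R^\star=0$. Let $\theta<1$.

If $a\ge1$, then (10) and (11) give $R^\star\le2\Phi$.

If $a\le1$, we compare $R^\star$ with each of the three terms of $\Phi$.

- By (10), $R^\star\le(1-\theta)N_0$.
- By (12), $R^\star\le2(1-\theta)K$.
- For $\theta\ge1/4$, (12) gives $R^\star\le\frac{1+\theta}\theta\cdot\frac{1-\theta}\theta\le\frac{5(1-\theta)}\theta$. For $0<\theta\le1/4$, (5) gives $R^\star\le\frac{4-2\theta}\theta\le\frac{5(1-\theta)}\theta$.

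Hence $R^\star\le5\Phi$. ∎

### D. Fast-multiplication Scheme: Proof of Theorem 4

Over a fixed field, we take the pieces from a bilinear algorithm for matrix multiplication. We use only about $K$ pieces, far fewer than MAN requires. The next lemma, proved in Appendix C, replaces the MAN delivery.

**Lemma 3.** For every prime $p$ and every $\eta\in(0,1)$, there is $\gamma\in(0,\eta]$ such that the following holds for all large $m$, with $Q=p^m$. There is a set $\mathcal B\subseteq\mathbb F_p^m$ with $|\mathcal B|\le Q^\eta$, and for each $c\notin\mathcal B$ there is a function $P_c:\mathbb F_p^m\to\mathbb F_p$, such that

1. $P_c(c)=1$, and $P_c$ vanishes outside $\mathcal B\cup\{c\}$;
2. the matrix $\big(P_c(l+c-k)\big)_{k,l\in\mathbb F_p^m}$ has rank at most $2Q^{1-\gamma}$.

Choose $\eta>0$ with $\tau+2\eta<(1+\alpha)/2$, and take $\gamma$ from the lemma. Let $Q=p^m$ satisfy $K\le Q<pK$. After adding dummy users, index the users by $\mathbb F_p^m$. Put

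$$h=\lceil Q^{1/2-\gamma/4}\rceil,\qquad h'=\lceil h^\alpha\rceil.$$

Since $\alpha$ is admissible, for large $K$ there is a bilinear algorithm that multiplies an $h\times h'$ matrix by an $h'\times h$ matrix with at most $Q$ multiplications. Add zero terms so that there are exactly $Q$, and index them by $x\in\mathbb F_p^m$.

Cut each $\mathbf W_i$ into $h'\times h$ equal blocks. Any zero padding this requires is negligible as $s\to\infty$. A bilinear algorithm remains valid for blocks. So there are fixed linear combinations $\mathbf U_{i,x}$ and $\mathbf V_{i,x}$ of the blocks of $\mathbf W_i$ such that, for all $i,j$, the $Q$ products $\mathbf U_{i,x}^{\rm T}\mathbf V_{j,x}$ determine $\mathbf W_i^{\rm T}\mathbf W_j$. Each of these products has $r^2/h^2$ symbols.

*Placement phase:* User $k$ stores $\mathbf U_{i,x}$ and $\mathbf V_{i,x}$ for all $i\in[N]$ and all $x\in k+\mathcal B$. For large $K$, the cache fraction is at most

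$$\frac{2|\mathcal B|}{hh'}\le2Q^{\eta+\gamma/2-(1+\alpha)/2}\le2Q^{-\tau-\eta/2}<K^{-\tau}.$$

*Delivery phase:* Let $Y_{l,x}=\mathbf U_{i_l,x}^{\rm T}\mathbf V_{j_l,x}$. User $k$ needs $Y_{k,k+c}$ for all $c\in\mathbb F_p^m$. It can compute those with $c\in\mathcal B$. For each $c\notin\mathcal B$, consider the sums

$$S_{k,c}=\sum_{l\in\mathbb F_p^m}P_c(l+c-k)\,Y_{l,l+c},\qquad k\in\mathbb F_p^m.$$

The server broadcasts the sums that correspond to a row basis of the matrix in Lemma 3. From these, every user can compute all the sums.

In $S_{k,c}$, the term $l=k$ is $Y_{k,k+c}$. A term with $l\ne k$ has a nonzero coefficient only if $l+c\in k+\mathcal B$, and then user $k$ can compute it from its cache. So user $k$ recovers $Y_{k,k+c}$.

For large $K$, the total load is at most

$$\frac{Q\cdot2Q^{1-\gamma}}{h^2}\le2Q^{1-\gamma/2}\le K^{1-\gamma/3}.$$

This proves the theorem with $\delta=\gamma/3$. ∎

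**Remark 2 (An obstacle to stronger fixed-field converses).** Suppose that $h\times h$ matrix multiplication over $\mathbb F_q$ had rank at most $Ch^2$ for infinitely many $h$. Distribute the multiplications among the sets $\mathcal T$ in the proportions $w^\nu_{\mathcal T}$, and apply Lemma 2. For $a\le1$ and $h\to\infty$, this uses a cache fraction at most $2C\nu$ and gives a load at most $C/\nu$. Hence a converse that rules out load $O(1/\mu)$ over some fixed field would prove that the rank of matrix multiplication over that field is not $O(h^2)$. □

## VI. Conclusions

This paper characterized the optimal load of cache-aided matrix multiplication retrieval within a constant factor, for all parameters and without placement constraints, in the large-matrix, large-field limit. The quadratic loss of the earlier schemes for tall matrices is not fundamental there, since caching residues restores the MAN scaling. The same holds for polynomial demands of any fixed degree. Two questions remain open: the exact tradeoff, and the order of the optimal load over a fixed field.

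## Appendix A: Proof of the Lower Bound in Theorem 1

We may assume $\theta<1$. We find at most $2N_0$ products that determine a library of entropy about $E$. We then average cut-set bounds by Han's inequality, a device used for file retrieval in [20]. The argument works over every field.

### A. A Small Determining Set of Products

A scheme is correct for every library, so we may analyze it under any distribution. Let the first $\rho$ rows of $\mathbf W$ satisfy $W_{tt}=1$ and $W_{tu}=0$ for $u<t$, with independent uniform entries for $u>t$. Let any remaining rows be zero. Then $H(\mathbf W)=E-\rho/2$.

For $t\le\rho$ and $u>t$,

$$G_{tu}=W_{tu}+\sum_{t'<t}W_{t't}W_{t'u}.$$

By induction on $t$, these entries of $\mathbf G$ determine $\mathbf W$. They all belong to products $\mathbf W_i^{\rm T}\mathbf W_j$ with $i\le\ell:=\lceil\rho/r\rceil$ and $i\le j\le N$. Call these products $Y_1,\dots,Y_\sigma$, where

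$$\sigma=\ell\Big(N-\frac{\ell-1}2\Big).$$

We claim that $N_0\le\sigma\le2N_0$.

If $a\ge1$, then $\sigma=N$, and $N_0=\frac{Na-1/2}{2a-1}$ lies in $[N/2,N]$.

If $a\le1$, put $x=\rho/r\in[1,N]$. Then $N_0=x(N-x/2)$, and this expression is increasing in $x$ on $[0,N]$. Since $x\le\ell\le N$, we get $N_0\le\ell(N-\ell/2)\le\sigma$. For $\ell\ge2$, the inequality $x\ge\ell-1$ gives $N_0\ge\frac{\ell-1}\ell\sigma\ge\sigma/2$. For $\ell=1$, we have $N_0=N-1/2\ge\sigma/2$. This proves the claim.

### B. Averaging the Cut-set Bounds

Let $1\le b\le\min(K,\sigma)$ and $Z=(Z_1,\dots,Z_b)$. For a set $\mathcal S\subseteq[\sigma]$ of size $b$, let the first $b$ users request the products $Y_{\mathcal S}$. Correctness implies

$$RB\ge H(X\mid Z)\ge H(Y_{\mathcal S}\mid Z).$$

By Han's inequality [21, Section 17.6], the average of $H(Y_{\mathcal S}\mid Z)$ over all such $\mathcal S$ is at least $\frac b\sigma H(Y_1,\dots,Y_\sigma\mid Z)$. Therefore

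$$RB\ge\frac b\sigma H(\mathbf W\mid Z)\ge\frac b\sigma\Big(E-\frac\rho2-b\theta E\Big).$$

Dividing by $B$ gives, uniformly in $q$,

$$R^\star_{q,s}\ge\frac{N_0}\sigma\,b(1-b\theta)-O(1/s). \tag{13}$$

Put $v=\min\{K,\sigma,1/\theta\}\ge1$ and $b=\lfloor(v+1)/2\rfloor$. Then $1\le b\le v$ and $|v-2b|\le1$. We claim that

$$4b(1-by)\ge v(1-y)\qquad\text{for }0\le y\le1/v.$$

Both sides are affine in $y$, so it suffices to check the endpoints. At $y=0$, we have $b\ge\max\{1,(v-1)/2\}\ge v/4$. At $y=1/v$, the claim follows from $4b(v-b)=v^2-(v-2b)^2\ge v^2-v$.

Take $y=\theta$ and use $N_0\le\sigma\le2N_0$. Then (13) gives

$$R^\star_{q,s}\ge\frac{v(1-\theta)}8-O(1/s)\ge\frac\Phi8-O(1/s).\qquad∎$$

## Appendix B: Proofs of Theorem 3 and Corollary 1

### A. Converse

Let $b\in[K]$. The first $b$ caches are constant on some nonempty set $\mathcal E$ of at least $q^{(1-b\mu)F}$ libraries. Draw a uniform matrix $\mathbf A\in\mathbb F_q^{bJ\times F}$ and independent uniform $\mathbf x,\mathbf x'\in\mathcal E$. Then

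$$\Pr[\mathbf A\mathbf x=\mathbf A\mathbf x']\le|\mathcal E|^{-1}+q^{-bJ}.$$

By the Cauchy–Schwarz inequality, some $\mathbf A$ therefore takes at least $\frac12\min(|\mathcal E|,q^{bJ})$ values on $\mathcal E$. Let the $b$ users jointly request $\mathbf A\mathbf x$. Different values need different broadcasts, so

$$\Delta_q^\star\ge\min\{bJ,\;(1-b\mu)F\}-\log_q2.$$

Put $\beta=F/(J+\mu F)$. If $\beta<1$, take $b=1$; the minimum is then $(1-\mu)F\ge\Psi$. Otherwise take $b=\min(K,\lfloor\beta\rfloor)$; the minimum is then $bJ\ge\min(KJ,\beta J/2)$. Since $\beta J\ge\frac12\min(F,J/\mu)$, this is at least $\Psi/4$.

### B. Achievability

Sending all requested values has length $KJ$. For length $(1-\mu)F+o(1)$, view the library as an integer, cache its remainder modulo $\lfloor q^{\mu F}\rfloor$, and broadcast the quotient.

It remains to achieve $c^3J/\mu+o(1)$ for $\mu>0$, where $c=d+1$. Each requested value is a sum of products of at most $c$ field elements, counting the public coefficient. Use the profile $w=w^\nu$ with $0<\nu<\mu/c$, and let $\nu\to\mu/c$ at the end. By passing to subsequences of fields, it suffices to treat two cases.

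*Case 1: $e\to\infty$.* Lift the library and the coefficients to $\mathbb F_p[z]$, and evaluate each demand in that ring. The result has degree below $ce$, and substituting $\xi$ gives the requested value. Run the scheme of Section V-A with $ce$ in place of $2e$ in (9). The cache size is at most $(c\nu+o(1))F$, and the broadcast length is at most $(c\Lambda(w)+o(1))J$. By (2), this gives $c^2J/\mu$ in the limit.

*Case 2: $e$ is fixed and $p\to\infty$.* Lift instead to $\mathbb Z[z]$, using coefficients in $\{0,\dots,p-1\}$, and evaluate each demand in that ring. The result has at most $c(e-1)+1$ coefficients. They are nonnegative and smaller than $Cp^c$, where $C$ depends only on $F,d,e$. The ring homomorphism $\mathbb Z[z]\to\mathbb F_q$ with $z\mapsto\xi$ maps the result to the requested value.

Fix a distinct prime for each $\mathcal T\subseteq[K]$. Let $m_{\mathcal T}$ be its smallest power that is at least $(Cp^c)^{w_{\mathcal T}}$. These integers are pairwise coprime, their product is at least $Cp^c$, and $\log_pm_{\mathcal T}=cw_{\mathcal T}+o(1)$.

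The users in $\mathcal T$ store the coefficients of the lifted library modulo $m_{\mathcal T}$. The cache size is $(c\nu+o(1))F$. Let $Y_{k,\mathcal T}$ consist of the coefficients of the $J$ lifted demands of user $k$ modulo $m_{\mathcal T}$, written in binary. The users in $\mathcal T$ can compute this packet, and its length is at most

$$J\cdot\frac{c(e-1)+1}e\cdot cw_{\mathcal T}+o(1).$$

Lemma 2 delivers all packets, and the Chinese remainder theorem recovers the coefficients. The middle factor is at most $c$, and it equals 1 for $e=1$. In the limit, the length is thus at most $c^3J/\mu$, and at most $c^2J/\mu$ along primes. ∎

### C. Proof of Corollary 1

The bounds (10)–(12) hold over every field, uniformly in $q$. As in Section V-C, it only remains to prove the bound $29(1-\theta)/\theta$ for $a\le1$ and $0<\theta<1$. For $\theta\ge1/28$, this follows from (12).

For $\theta<1/28$, regard the free entries of $\mathbf L$ as a library of $F=E+\rho/2$ symbols. Once the header is broadcast, each demand (8) consists of $J=r^2$ public quadratic polynomials in these symbols. The scheme above with $d=2$ gives a limiting load of at most $27/\theta\le28(1-\theta)/\theta$. ∎

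## Appendix C: Proof of Lemma 3

We follow the method of [19], choosing one exceptional set $\mathcal B$ that works for all $c$.

Let $v=\lfloor\beta m\rfloor$. Let $\mathcal V$ be the space of functions on $\mathbb F_p^m$ given by polynomials of degree at most $v$. For a small enough $\beta\in(0,1)$, depending only on $p$ and $\eta$,

$$\dim\mathcal V\le\binom{m+v}v\le Q^\eta.$$

Choose a set $\mathcal B$ of $\dim\mathcal V$ points whose evaluation functionals form a basis of the dual of $\mathcal V$. For $c\notin\mathcal B$, evaluation at $c$ is a linear combination of these functionals. This gives a function $P_c$ with property 1 such that

$$\sum_xP_c(x)f(x)=0\qquad\text{for all }f\in\mathcal V. \tag{14}$$

Write $P_c$ as a polynomial with all exponents at most $p-1$. Let $x^u=\prod_ix_i^{u_i}$ be one of its monomials of maximal total degree. Suppose that this degree is at least $(p-1)m-v$. Then $f=\prod_ix_i^{p-1-u_i}$ lies in $\mathcal V$.

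The power sum $\sum_{y\in\mathbb F_p}y^t$ is nonzero exactly when $t$ is a positive multiple of $p-1$. So a monomial $x^{u'}$ of $P_c$ contributes to (14) only if $u_i'\ge u_i$ for all $i$. By maximality, this forces $u'=u$. That monomial contributes a nonzero amount, which contradicts (14). Hence

$$\deg P_c\le(p-1)m-v-1\le(p-1-\beta)m.$$

We now use the argument of Croot, Lev and Pach [18]. Expand $P_c(l+c-k)$ as a polynomial in $(k,l)$. All exponents are at most $p-1$, and each monomial has degree at most $(p-1-\beta)m/2$ in $k$ or in $l$. Group the terms by this low-degree factor. Each group is a matrix of rank at most one. So the rank is at most twice the number of vectors in $\{0,\dots,p-1\}^m$ whose entries sum to at most $(p-1-\beta)m/2$.

By Hoeffding's inequality, this number is at most

$$Q\exp\Big(-\frac{\beta^2m}{2(p-1)^2}\Big).$$

Property 2 follows with $\gamma=\min\big\{\eta,\ \beta^2/(2(p-1)^2\ln p)\big\}$. ∎
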